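# Optimal Power Flow With Nonconvex Generation Costs in Meshed DC Networks: Size-Independent Approximation Given a Load Reserve

Claude

*Autonomous unpublished manuscript*

*Abstract*—Second-order cone programming (SOCP) can remove the nonconvexity of power flow in direct current (DC) networks, but not that of fixed charges or discrete generator ratings. We show that the latter can be handled at a loss independent of the network. Our setting is an arbitrary mesh with exact power flow, a fixed voltage window common to all buses, no line limits, and generators that can be turned down to zero. Any number of scenarios of nonnegative loads must be served, and the cost at each bus is an arbitrary nondecreasing tabulated function of its peak generation. We give randomized polynomial-time algorithms that return feasible plans costing at most 1) in expectation, $O(1+1/\epsilon)$ times the optimum for $1+\epsilon$ times the loads; or 2) the optimum for $\beta$ times the loads, where $\beta$ is a very large constant. By 2), maximum loadability under a hard budget has a constant-factor approximation. Improving the order $1/\epsilon$ in 1) is NP-hard when the lower voltage limit is at least $3/4$ of the upper one. Finally, we give weaker guarantees that cover convex running costs in one scenario, and alternating current networks with a uniform impedance angle.

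*Index Terms*—Approximation algorithms, direct current networks, generator siting, optimal power flow, second-order cone relaxation.

## I. INTRODUCTION

The optimal power flow (OPF) problem is nonconvex for two reasons: 1) the power flow equations are quadratic; and 2) generation involves fixed charges, discrete ratings, and economies of scale.

For direct current (DC) networks of any topology, Gan and Low [1] overcome the first difficulty. They prove that a second-order cone programming (SOCP) relaxation is exact when voltage upper bounds are uniform, injections lie in intervals with negative lower bounds, and costs are strictly increasing. Their costs need not be convex but, as they point out, the relaxation is then not a convex program. Deciding which generators to run, or where to build them and how large, therefore remains a mixed-integer problem. It is usually left to heuristics or to branch and bound [2].

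Guarantees for problems of this kind have come from three approaches: 1) restrict the topology; 2) convexify the costs and round; and 3) select devices greedily.

The first approach gives approximation schemes for radial networks with a bounded number of lines [3] and, in quasi-polynomial time, for paths [4]. It also gives approximately feasible solutions for trees [5] and for networks of bounded treewidth [6]. These methods do not run in polynomial time on general meshes.

The second approach rests on the Shapley–Folkman lemma [7]. Its error is one device per active coupling constraint. OPF has a constraint for every bus and scenario, so the bound can be vacuous.

The third approach exploits submodularity in linear models [8], [9]. When all voltage limits must be met, the standard analysis [10] loses a logarithmic factor that grows with the instance. To our knowledge, no published approximation factor for generation costs on general meshes is independent of the network.

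*Summary of Contributions:* We obtain such factors for DC networks with exact power flow, under assumptions A1)–A3) of Section II: a common voltage window, no line limits, nonnegative loads, and no minimum outputs. Generators may be arbitrarily large, and there may be any number of load scenarios. Our plans satisfy every constraint. They are compared with the cheapest plan that has a *reserve*, meaning that it could serve proportionally larger loads.

First, we show that it suffices to truncate each cost at a computable level and then take its convex envelope. The resulting SOCP can be rounded at a cost factor $O(1+1/\epsilon)$ against reserve $\epsilon$. The hidden constant depends only on the voltage window.

Second, we show that against a large constant reserve nothing is lost in cost. This gives a constant-factor approximation of the largest load that a given budget can serve.

Third, we prove that the order $1/\epsilon$ is NP-hard to improve for windows of practical width, and that without a reserve every constant factor is NP-hard.

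Section II states the problem and Section III derives the relaxation. Section IV presents the main theorems and Section V the algorithms. Section VI treats running costs and alternating current (AC) networks, and Section VII works out an example.

## II. OPTIMAL POWER FLOW PROBLEM

### A. Power Flow Model

Let $\mathcal N=\{1,\dots,n\}$ be the set of buses, and write $i\sim j$ if a line of conductance $y_{ij}$ joins $i$ and $j$. Define the Laplacian $L$ by $(LV)_i=\sum_{j\sim i}y_{ij}(V_i-V_j)$. Voltages $V$ produce the power injections

$$p_i(V)=V_i\,(LV)_i,\qquad i\in\mathcal N. \tag{1}$$

Their sum is the line loss and is nonnegative.

Inequalities, products, and quotients of vectors are componentwise, as are the maximum $\vee$ and the minimum $\wedge$. A scalar also denotes the corresponding constant vector. For $\mathcal S\subseteq\mathcal N$, the vector $x_{\mathcal S}$ agrees with $x$ on $\mathcal S$ and vanishes on the complement $\bar{\mathcal S}$.

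### B. Optimal Power Flow Problem

We are given load scenarios $d=(d^1,\dots,d^T)$ with $d^t\in\mathbb R^n$. Each bus $j$ has a finite menu of options. An option is a pair (rating, price) of nonnegative numbers, and $(0,0)$ is always available. Let $f_j(c)$ be the lowest price of an option with rating at least $c$, or $\infty$ if there is none. Thus $f_j$ is an arbitrary nondecreasing tabulated cost with $f_j(0)=0$. Put $f(C)=\sum_jf_j(C_j)$.

We assume the following.

- A1) The network is connected, $y_{ij}>0$ on every line, and lines have no flow limits.
- A2) All buses share the voltage window $[\nu,1]$, where $0<\nu<1$. Write $\Delta=1-\nu$.
- A3) Loads are nonnegative and not all zero. Generators can run anywhere between zero and their rating.

*Definition 1:* A *plan* is a vector $C\ge0$ of capacities. It *serves* $d$ if for every $t$ there is $V\in[\nu,1]^n$ whose *dispatch* $g=p(V)+d^t$ satisfies $0\le g\le C$.

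The problem is

$$\mathrm{OPT}(d)=\min\{f(C):\ C\text{ serves }d\}.$$

For $T=1$ this is OPF with generation costs $f_j(g_j)$. For $T>1$ it is generator siting and sizing. A substation is a bus with a large rating, and its voltage is a decision variable. If that rating is free and large enough, the dispatch of Lemma 1 holds the substation at voltage 1, as for a swing bus.

*Lemma 1:*

- a) If for every $t$ some $V\in[\nu,1]^n$ satisfies $p(V)+d^t\le C$, then the plan $C$ serves $d$. A dispatch is obtained by maximizing $\sum_iV_i^2$ over such $V$.
- b) For $V\in[\nu,1]^n$ and $\theta\in[0,1]$, the vector $V'=\sqrt{\theta V^2+1-\theta}$ satisfies $\theta V+1-\theta\le V'\le1$ and $p(V')\le\theta p(V)$.

Lemma 1 restates the mechanism behind [1, Theorem 2]. Appendix A gives the short proof.

All data are rational. "Polynomial time" means expected polynomial time, with the solution of an SOCP counted as a polynomial-time step.

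## III. SOCP RELAXATION

The relaxation is built in three steps: a) compare power flow with a linear network, b) truncate the costs, and c) convexify them. In this section $D=(D^1,\dots,D^T)$ denotes the loads including the reserve.

*Compare With a Linear Network:* For a plan $C\ne0$, define

$$A(C)=\Delta L+\operatorname{diag}(C),\qquad Z(C)=A(C)^{-1},\qquad \delta(C)=\max_t\|Z(C)D^t\|_\infty .$$

The matrix $Z(C)$ is the impedance matrix of the network with line conductances $\Delta y_{ij}$ and a conductance $C_j$ from each bus $j$ to ground. We use two standard facts.

- F1) $Z(C)$ is symmetric, its entries are nonnegative and nonincreasing in $C$, and $Z(C)C=1$.
- F2) (Maximum principle.) If $q\ge0$ vanishes outside a nonempty set $\mathcal G$, then $Z(C)q$ attains its maximum on $\mathcal G$.

*Lemma 2:* a) If $C$ serves $D$, then $C\ne0$ and $\delta(C)\le1+1/\nu\le2/\nu$. b) Every plan $C\neq0$ serves $(\nu/\delta(C))D$.

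Hence $\delta(C)$ determines the loadability of a plan up to a constant. The proof is in Appendix B.

*Truncate the Costs:* Compute by linear programming

$$M_j=\max_t\ \max\big\{(LU+D^t/\nu)_j:\ U\in[\nu,1]^n,\ LU+D^t/\nu\ge0\big\}. \tag{2}$$

*Lemma 3:* One has $M>0$. If $C$ serves $D$, then a) $C\wedge M$ serves $D$; and b) $M_jZ_{jj}(C)\le3/\nu^2$ for every $j$.

Part a) says that capacity beyond $M_j$ is never used. Part b) says that in *every* feasible plan, fractional or not, $M_j$ is at most a constant times the conductance from bus $j$ to ground. This property replaces any assumption that generators are small. The proof is in Appendix C.

*Convexify the Costs:* Let $\bar C_j$ be the smaller of $M_j$ and the largest rating at bus $j$. Let $\check f_j$ be the convex envelope of $f_j$ on $[0,\bar C_j]$, which is piecewise linear. The relaxation is

$$\begin{aligned}
\mathbf{SOCP}(D):\ \min\ &\textstyle\sum_j\check f_j(C_j)\quad\text{over } C,\ v^t,\ W^t\\
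\text{s.t. }&\textstyle\sum_{j\sim i}y_{ij}(v^t_i-W^t_{ij})+D^t_i\le C_i,\\
&W^t_{ij}=W^t_{ji},\quad (W^t_{ij})^2\le v^t_iv^t_j,\\
&\nu^2\le v^t_i\le1,\quad 0\le C_i\le\bar C_i,
\end{aligned}$$

with constraints for all buses, lines, and scenarios. We also write $\mathrm{SOCP}(D)$ for its optimal value. Lemma 3a) gives $\mathrm{SOCP}(D)\le\mathrm{OPT}(D)$. Every feasible point satisfies $p(\sqrt{v^t})+D^t\le C$, so its plan $C$ serves $D$.

*Related Work:* The conic constraints are those of [1]. Truncating capacities is familiar from covering problems [11], and trading $1+\epsilon$ against $1/\epsilon$ goes back to the filtering of Lin and Vitter [12]. Our rounding borrows sampling by effective resistance from [13], a leave-one-out estimate of the kind used in [14], and the aim of bounding each selection probability from [15]. The disjoint cells of Section V-C are an electrical counterpart of the disjoint balls of [16]. Line limits are known to make a related problem, with on/off loads, inapproximable on resistive meshes [17].

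## IV. APPROXIMATION GUARANTEES

We state one guarantee for a small reserve (Theorem 1), one with no loss in cost (Theorem 2), and a lower bound (Theorem 3).

*Theorem 1:* Assume A1)–A3), $\epsilon>0$, and $\mathrm{OPT}((1+\epsilon)d)<\infty$. Algorithm 1 runs in polynomial time and returns a plan $\hat C$ that always serves $d$ and satisfies

$$\mathbb E f(\hat C)\le\alpha\,\mathrm{SOCP}((1+\epsilon)d)\le\alpha\,\mathrm{OPT}((1+\epsilon)d),\qquad \alpha=\frac{80+48/\epsilon}{\nu^4}.$$

The factor $\alpha$ does not depend on $n$, $T$, the topology, the conductances, the loads, or the menus. The proof is in Appendix E.

*Theorem 2:* Assume A1)–A3). There is a constant $\beta$, depending only on $\nu$, with the following property. If $\mathrm{OPT}(\beta d)<\infty$, then Algorithm 2 returns in polynomial time a plan that serves $d$. With probability at least $1/2$, its cost is at most $\mathrm{OPT}(\beta d)$.

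Repeating the algorithm makes the failure probability exponentially small. The proof, in Appendix F, gives $\beta<2\cdot10^{13}\nu^{-12}$. This constant is not optimized and is far too large for design purposes. The content of the theorem is that it does not grow with the instance.

*Corollary 1:* Assume A1)–A3) and fix a budget. Suppose that $\ell^*>0$ is the largest $\ell$ for which a plan within the budget serves $\ell d$. With probability at least $1/2$, a plan within the budget that serves $\ell^*d/(2\beta)$ can be found in polynomial time.

The corollary is proved at the end of Appendix F.

*Theorem 3:* Fix rational $\nu\in[3/4,1)$ and $\epsilon\in(0,1/9]$. It is NP-hard to find a plan that serves $d$ and costs at most

$$\Big(\frac1{3\epsilon}-2\Big)\mathrm{OPT}((1+\epsilon)d),$$

even if $T=1$ and all prices are 0 or 1.

For these windows, the order $1/\epsilon$ in Theorem 1 is therefore optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Since $\mathrm{OPT}(d)\le\mathrm{OPT}((1+\epsilon)d)$, approximating $\mathrm{OPT}(d)$ itself within any constant is NP-hard. The proof is in Appendix G.

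## V. ROUNDING ALGORITHMS

### A. Select Generators

A fractional plan places a little capacity at many buses. We want a few buses to take over this capacity while *every* voltage moves only slightly. Independent sampling with a union bound would lose a factor $\log n$. We instead sample in rounds, and use the maximum principle to retire most buses in each round.

Fix a plan $C\ne0$, and write $A=A(C)$ and $Z=Z(C)$. The other inputs are currents $k\ge0$ to be taken over, conductances $w\ge0$ that are positive wherever $k$ is, a tolerance $\sigma>0$, and $\rho\in(0,1/4]$.

**Procedure Select.** Let $\mathcal B_0=\{j:k_j>0\}$. For $l=0,1,\dots$, while $\mathcal B_l\neq\emptyset$:

1. Set $\sigma_l=2^{-l-1}\sigma$. Put each $j\in\mathcal B_l$ into $\mathcal S_l$ independently, with probability $\pi_j$ given by
$$\frac{\pi_j}{1-\pi_j}=\frac{k_j(Z_{jj}+1/w_j)}{\rho\,\sigma_l}. \tag{3}$$
2. Compute $u^l=Z(C+w_{\mathcal S_l})\,k_{\mathcal B_l\setminus\mathcal S_l}$.
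3. Set $\mathcal G_l=\{j\in\mathcal B_l\setminus\mathcal S_l:u^l_j\le\sigma_l\}$ and $\mathcal B_{l+1}=\mathcal B_l\setminus(\mathcal S_l\cup\mathcal G_l)$.

Return $\mathcal S=\bigcup_l\mathcal S_l$.

*Lemma 4:* Select takes $O(\log(n+1))$ rounds in expectation. It determines vectors $h$ and $I$ such that

$$Ah=k_{\bar{\mathcal S}}-I,\qquad 0\le h\le\sigma,\qquad 0\le I\le\sigma w_{\mathcal S}. \tag{4}$$

For every $j$ with $k_j>0$,

$$\Pr(j\in\mathcal S)\le\frac{4k_j(Z_{jj}+1/w_j)}{\rho\,\sigma}, \tag{5}$$

$$\mathbb E\,(k_{\mathcal S}+I)_j\le\frac{1+w_jZ_{jj}}{1-\rho}\,k_j. \tag{6}$$

Here $I$ is the extra current supplied by the selected buses, and $h$ is the voltage correction in units of $\Delta$. The proof is in Appendix D.

### B. Round the Relaxation

**Algorithm 1.**

1. Solve $\mathrm{SOCP}(D)$ with $D=(1+\epsilon)d$, and let $C$ be its plan.
2. Write $C_j=(1-x_j)a_j+x_jb_j$, where $0\le a_j\le b_j\le\bar C_j$, $0\le x_j<1$, and $\check f_j(C_j)=(1-x_j)f_j(a_j)+x_jf_j(b_j)$.
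3. Set $\eta=\nu\epsilon/(1+\nu\epsilon)$. Run Select for $C$ with $k=(C-a)/\nu$, $w=(b-C)/\eta$, $\sigma=\eta$, and $\rho=1/4$.
4. Return $\hat C=a_{\bar{\mathcal S}}+b_{\mathcal S}$.

Steps 2–4 do not look at the loads. The same correction $h$ works in every scenario, which is why $T$ does not appear in Theorem 1.

### C. Remove the Loss in Cost

For a plan $C$, let

$$\kappa_j(C)=\min\{\xi^{\mathsf T}(\Delta L+\operatorname{diag}(C))\,\xi:\ \xi_j=1\} \tag{7}$$

be the conductance from bus $j$ to ground. Then $\kappa_j(0)=0$, and $\kappa_j(C)=1/Z_{jj}(C)$ for $C\ne0$. Fix

$$\mu=\frac3{\nu^2},\quad \tau=\frac1{32\mu},\quad \Lambda=\frac{16}{\tau},\quad \lambda=\frac{2^{15}\Lambda}{\nu^4},\quad \beta=\frac{256\Lambda\lambda}{\nu^4}.$$

The algorithm first finds disjoint regions in which every feasible plan must invest, and pays no more in each than the optimum does. What remains is so cheap that the factor of Theorem 1 can be afforded.

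**Algorithm 2.** Let $D=\beta d$ and compute $M$ by (2).

1. Find a nonempty set $\mathcal H$ of *hubs* such that
$$\kappa_j(M_{\mathcal H})\ge\frac{M_j}{2\Lambda}\ \ (j\in\mathcal N),\qquad \kappa_z(M_{\mathcal H\setminus\{z\}})\le\frac{M_z}{\Lambda}\ \ (z\in\mathcal H). \tag{8}$$
2. For each hub $z$, let $\psi^z=Z(M_{\mathcal H})M_{\{z\}}$. Its *cell* is $\mathcal R_z=\{i:\psi^z_i>1/2\}$.
3. Let $c_z$ be the least cost of a plan supported on $\mathcal R_z$ with $\kappa_z\ge\tau M_z$. Find a plan $P^z$ supported on $\mathcal R_z$ with $f(P^z)\le c_z$ and $\kappa_z(P^z)\ge\tau M_z/2$. Put $P=\sum_zP^z$.
4. Add $M_z$ to every rating at each hub $z$, leaving prices unchanged. Run Algorithm 1 on these menus with $\epsilon=1$ and loads $d^\circ=\nu^2D/(32\lambda)$. Raise its output, at no cost, to the form $M_{\mathcal H}+Q$ with $Q\ge0$.
5. Return $P\vee Q$.

Appendix F explains how to carry out Steps 1 and 3.

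## VI. EXTENSIONS

### A. Include Running Costs

Theorem 1 multiplies the whole cost by $\alpha$, although much of that cost is often convex. For one scenario, the multiplier can be confined to the nonconvex part. Let $\phi(g)=\sum_j\phi_j(g_j)$, where each $\phi_j$ is convex, nondecreasing, and piecewise linear, with $\phi_j(0)=0$.

*Theorem 4:* Assume A1)–A3), $T=1$, $0<\epsilon\le1$, and $\mathrm{OPT}((1+\epsilon)d)<\infty$. One can find in polynomial time a random feasible dispatch $g$ for $d$ such that every feasible dispatch $g^*$ for $(1+\epsilon)d$ satisfies

$$\mathbb E[\phi(g)+f(g)]\le\phi(g^*)+\frac{3200}{\nu^4\epsilon^3}\,f(g^*).$$

The proof is in Appendix H.

### B. Include AC Networks

Consider an AC network without shunts whose line admittances are $y_{ij}e^{-\mathrm i\vartheta}$, with a common angle $\vartheta$. Generators are limited only in apparent power. Thus $C$ serves complex loads $s=(s^1,\dots,s^T)$ if for every $t$ there is $V\in\mathbb C^n$ with

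$$\nu\le|V|\le1,\qquad \big|e^{\mathrm i\vartheta}V\,\overline{LV}+s^t\big|\le C. \tag{9}$$

*Theorem 5:* Suppose the angle of every nonzero load is within $\omega\le\pi/3$ of $\vartheta$. Then:

- a) a plan that serves $s$ in the AC network serves $(\cos\omega)|s|$ in the DC network;
- b) a plan that serves $|s|/\nu$ in the DC network serves $s$ in the AC network.

Running our algorithms on $d=|s|/\nu$ therefore extends Theorems 1 and 2 and Corollary 1 to these AC meshes. The load factors $1+\epsilon$ and $\beta$ are multiplied by $1/(\nu\cos\omega)$. The proof is in Appendix I.

## VII. CASE STUDY

The following analytical example shows that the truncation (2) is essential. Take a star whose center has neither load nor generator. Each of its $m$ leaves has load $D_j=1$ and an option of rating $m$ and price 1. Every line has conductance $y<1/\Delta$.

A leaf can import at most $y\Delta<1$, so every leaf needs a generator and $\mathrm{OPT}(D)=m$. Without truncation, the convex envelope of each cost is $c/m$. The flat voltage profile then gives the relaxation a value of at most 1. Capping ratings at the total demand does not help.

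In contrast, (2) gives $M_j\le y\Delta+1/\nu<2/\nu$ at each leaf. The truncated envelopes have slope at least $\nu/2$, and the capacities must sum to at least $m$. Hence $\mathrm{SOCP}(D)\ge\nu m/2$.

## VIII. CONCLUSION

We have studied DC networks with a common voltage window, no line limits, nonnegative loads, and no minimum outputs. In such networks, arbitrary nondecreasing tabulated costs can be handled at a loss that depends on neither the network nor the number of scenarios. Against a small reserve $\epsilon$ the cost factor has order $1/\epsilon$, and improving this order is NP-hard for $\nu\ge3/4$. Against a large constant reserve there is no loss in cost. Our constants are not practical, and the best ones remain unknown.

## APPENDIX

### A. Proof of Lemma 1

a) The set of $V\in[\nu,1]^n$ with $p(V)+d^t\le C$ is compact. Let $V$ maximize $\sum_iV_i^2$ on it, and suppose $p_i(V)+d^t_i<0$. Then $p_i(V)<0$, so some neighbor of $i$ has a higher voltage, and $V_i<1$. A small increase of $V_i$ preserves the slack constraint at $i$ and increases no other injection. This contradicts maximality. In the variables $(v,W)$ of Section III, the maximization is an SOCP.

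b) The injection $p_i=\sum_{j\sim i}y_{ij}(v_i-\sqrt{v_iv_j})$ is convex in $v=V^2$ and vanishes at $v=1$. Hence $p(V')\le\theta p(V)$. Concavity of the square root gives the lower bound on $V'$, and $V'\le1$ is clear. ∎

### B. Proof of Lemma 2

For a plan $C\ne0$ and $U\in[\nu,1]^n$, write $U=\nu+\Delta u$ with $0\le u\le1$. Then $LU=A(C)u-Cu$, and F1) gives

$$|Z(C)LU|=|u-Z(C)(Cu)|\le1. \tag{10}$$

a) Losses are nonnegative, so $\sum_jC_j\ge\sum_jD^t_j$ for all $t$, and $C\neq0$. A feasible $V$ satisfies $D^t\le D^t/V\le C/\nu-LV$. Multiply by $Z(C)$ and apply (10).

b) Put $u=Z(C)D^t/\delta(C)\in[0,1]^n$ and $V=1-\Delta u$. Then $LV=Cu-D^t/\delta(C)$, so $p(V)\le C-\nu D^t/\delta(C)$. Apply Lemma 1a). ∎

### C. Proof of Lemma 3

Choose $i$ and $t$ with $D^t_i>0$. A constant $U$ shows that $M_i>0$. For $j\ne i$, a potential that sends a small current from $j$ to $i$ shows that $M_j>0$.

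a) A feasible dispatch satisfies $LV=(g-D^t)/V$, so $LV+D^t/\nu\ge g\ge0$. Thus $U=V$ is admissible in (2), and $g\le M$.

b) Let $q=LU+D^t/\nu\ge0$ attain $q_j=M_j$. By F1), (10), and Lemma 2a),

$$M_jZ_{jj}(C)\le(Z(C)q)_j\le1+\frac1\nu+\frac1{\nu^2}\le\frac3{\nu^2}.\qquad∎$$

### D. Proof of Lemma 4

*One round:* Condition on the rounds before $l$, and abbreviate $Z^{\mathcal X}=Z(C+w_{\mathcal X})$. For $j\in\mathcal B_l\setminus\mathcal X$, the Sherman–Morrison formula and F1) give

$$w_jZ^{\mathcal X\cup\{j\}}_{ij}=\frac{Z^{\mathcal X}_{ij}}{Z^{\mathcal X}_{jj}+1/w_j}\ge\frac{Z^{\mathcal X}_{ij}}{Z_{jj}+1/w_j}.$$

Apply this with $\mathcal X=\mathcal S_l\setminus\{j\}$, which is independent of the event $j\in\mathcal S_l$. By (3),

$$\mathbb E\big[\mathbf 1\{j\notin\mathcal S_l\}\,k_jZ^{\mathcal S_l}_{ij}\big]\le\rho\sigma_l\,\mathbb E\big[\mathbf 1\{j\in\mathcal S_l\}\,w_jZ^{\mathcal S_l}_{ij}\big].$$

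Sum over $j\in\mathcal B_l$. Since $Z^{\mathcal S_l}w_{\mathcal S_l}\le1$ by F1), we obtain

$$\mathbb E\,u^l_i\le\rho\sigma_l,\qquad i\in\mathcal N. \tag{11}$$

*Selection probability:* By (11) and Markov's inequality, a bus of $\mathcal B_l$ passes to $\mathcal B_{l+1}$ with probability at most $\rho$. Hence $\Pr(j\in\mathcal B_l)\le\rho^l$, which bounds the number of rounds. Moreover,

$$\Pr(j\in\mathcal S)\le\frac{k_j(Z_{jj}+1/w_j)}{\rho\sigma}\sum_{l\ge0}2^{l+1}\rho^l .$$

The sum is at most 4, which proves (5).

*Correction:* Put $h^l=Z^{\mathcal S_l}k_{\mathcal G_l}$, so that $0\le h^l\le u^l$. Then $h^l\le\sigma_l$ on $\mathcal G_l$, and F2) extends this bound to every bus. Also $Ah^l=k_{\mathcal G_l}-w_{\mathcal S_l}h^l$. The sets $\mathcal G_l$ partition $\mathcal B_0\setminus\mathcal S$. Therefore $h=\sum_lh^l$ and $I=\sum_lw_{\mathcal S_l}h^l$ satisfy (4).

*Supplied current:* Condition again on the rounds before $l$, and let $j\in\mathcal B_l$. Adding $j$ to $\mathcal S_l$ cannot increase $u^l$, so (11) gives $\mathbb E[h^l_j\mid j\in\mathcal S_l]\le\rho\sigma_l$. The expected contribution of round $l$ to $(k_{\mathcal S}+I)_j$ is thus at most

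$$\pi_jk_j+\pi_jw_j\rho\sigma_l=\pi_jk_j+(1-\pi_j)k_j(1+w_jZ_{jj})\le k_j(1+w_jZ_{jj}).$$

Summing over $l$ with weights $\rho^l$ proves (6). ∎

### E. Proof of Theorem 1

*Feasibility:* Fix $t$ and let $\theta=1-\eta$. Apply Lemma 1b) to $\sqrt{v^t}$. This gives $V'$ with

$$\nu+\eta\Delta\le V'\le1,\qquad p(V')\le\theta(C-D^t).$$

Put $V''=V'-\Delta h$. Since $0\le h\le\eta$, we have $\nu\le V''\le V'$ and

$$\frac{V''}{V'}\ge\frac{\nu}{\nu+\eta\Delta}=\frac1{\theta(1+\epsilon)}, \tag{12}$$

where the equality follows from the choice of $\eta$. By (4), $LV''=LV'+Ch-k_{\bar{\mathcal S}}+I$. Using $V'Ch\le\eta C$, we obtain

$$p(V'')\le\frac{V''}{V'}\big(C-V'k_{\bar{\mathcal S}}+V'I-\theta D^t\big). \tag{13}$$

Now $V'k\ge C-a$ and $V'I\le(b-C)_{\mathcal S}$. The expression in parentheses is therefore at most $\hat C-\theta D^t$. Since $\hat C\ge0$ and $V''\le V'$, (12) gives $p(V'')\le\hat C-d^t$. By Lemma 1a), $\hat C$ serves $d$.

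*Cost:* We claim that $\Pr(j\in\mathcal S)\le\alpha x_j$. This is trivial if $k_j=0$ or $x_j>1/2$. Otherwise, Lemma 3b) gives $(b_j-a_j)Z_{jj}\le3/\nu^2$, because $C$ serves $D$. By (5) and $1/\eta=1+1/(\nu\epsilon)$,

$$\Pr(j\in\mathcal S)\le\frac{16x_j}{\nu}\Big(\frac{(b_j-a_j)Z_{jj}}{\eta}+\frac1{1-x_j}\Big)\le\frac{16x_j}\nu\Big(\frac3{\nu^2\eta}+2\Big)\le\alpha x_j .$$

Hence $\mathbb Ef_j(\hat C_j)\le f_j(a_j)+\alpha x_j(f_j(b_j)-f_j(a_j))\le\alpha\check f_j(C_j)$. Sum over $j$. ∎

### F. Proof of Theorem 2 and Corollary 1

Throughout, $\delta$ refers to $D=\beta d$. We need three properties of the linear network.

*Lemma 5:*

- a) $\kappa_j$ is nondecreasing, and $\kappa_j(C\vee C')+\kappa_j(C\wedge C')\le\kappa_j(C)+\kappa_j(C')$. In particular, it is subadditive on plans with disjoint supports.
- b) If $C\ne0$, $\gamma\ge1$, and $C'\ge C/\gamma$, then $\delta(C')\le\gamma\,\delta(C)$.
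- c) Let $K,K'\ne0$ and $X$ be plans. If $\kappa_j(K')\ge2\kappa_j(K)$ for all $j\in\mathcal J$, then $\delta(K_{\bar{\mathcal J}}+K'+X)\le2\,\delta(K+X)$.

Part c) allows many generators to be replaced at once, under a condition that is checked one bus at a time.

*Proof:* a) Monotonicity is clear. Let $\xi,\xi'\ge0$ be the minimizers in (7) for $C,C'$. Use $\xi\wedge\xi'$ as a test vector for $C\vee C'$, and $\xi\vee\xi'$ for $C\wedge C'$. By the rearrangement inequality, the combined contribution of each line and of each bus does not increase.

b) For $u=Z(C)D^t$, one has $A(C/\gamma)\big(u+(\gamma-1)\delta(C)\big)\ge D^t$. Hence $Z(C/\gamma)D^t\le\gamma\delta(C)$, and F1) finishes the proof.

c) For a plan $C\neq0$, let $\xi(C)$ be column $j$ of $\kappa_j(C)Z(C)$. It equals 1 at $j$ and solves $(A(C)\xi)_i=0$ for $i\ne j$. The principal submatrix of $A(C)$ off $j$ has a nonnegative inverse that is nonincreasing in $C$, so $\xi(C)$ is nonincreasing in $C$. Also $K^{\mathsf T}\xi(K)=\kappa_j(K)$ by F1). For $j\in\mathcal J$, it follows that

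$$\big(Z(K+K')K\big)_j=\frac{K^{\mathsf T}\xi(K+K')}{\kappa_j(K+K')}\le\frac{\kappa_j(K)}{\kappa_j(K')}\le\frac12 .$$

By F1) and F2), $Z(K+K'+X)K_{\mathcal J}\le1/2$ at every bus. The vector $u=Z(K_{\bar{\mathcal J}}+K'+X)D^t$ solves $A(K+K'+X)u=D^t+K_{\mathcal J}u$. Hence $\|u\|_\infty\le\delta(K+X)+\|u\|_\infty/2$. ∎

*Finding the hubs:* Start from any singleton. Add a bus that violates the first condition in (8), or remove a hub that violates the second, and repeat. The set never becomes empty, because $\kappa_z(0)=0$. For $j\notin\mathcal H$,

$$\det A(M_{\mathcal H\cup\{j\}})=\big(1+M_j/\kappa_j(M_{\mathcal H})\big)\det A(M_{\mathcal H}).$$

An addition multiplies the determinant by more than $1+2\Lambda$, and a removal divides it by less than $1+\Lambda$. Each move therefore multiplies $(1+\frac32\Lambda)^{-|\mathcal H|}\det A(M_{\mathcal H})$ by at least $6/5$. This quantity is a positive rational of polynomial size, so there are polynomially many moves.

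*The cells are disjoint and weakly coupled:* By F1), $\sum_z\psi^z=1$, so the cells are disjoint. Fix $z$ and write $\psi=\psi^z$. Since $\kappa_z(M_{\mathcal H})=M_z+\kappa_z(M_{\mathcal H\setminus\{z\}})$, condition (8) gives $\psi_z\ge\Lambda/(\Lambda+1)\ge3/4$. Furthermore,

$$\psi^{\mathsf T}A(M_{\mathcal H})\psi=M_z\psi_z,\qquad \Delta\,\psi^{\mathsf T}L\psi\le M_z\psi_z(1-\psi_z)\le M_z/\Lambda .$$

The vector $4\psi-2$, clipped to $[0,1]$, equals 1 at $z$ and vanishes off $\mathcal R_z$. Using it in (7) gives

$$\kappa_z(C)\le16M_z/\Lambda=\tau M_z\quad\text{whenever } C \text{ vanishes on }\mathcal R_z. \tag{14}$$

For $j\in\mathcal R_z$, the test vector $\psi/\psi_j$ gives $\kappa_j(M_{\mathcal H})\le4M_z$. With (8), this yields

$$M_j\le8\Lambda M_z,\qquad j\in\mathcal R_z. \tag{15}$$

*Buying within a cell:* Associate with a set of options in $\mathcal R_z$ the plan that uses the largest chosen rating at each bus. By Lemma 5a), $\kappa_z$ of this plan is a nondecreasing submodular set function that vanishes on the empty set. Such a function can be maximized under a knapsack constraint within a factor $1-1/e$ in polynomial time [18]. For every budget of at least $c_z$, that algorithm reaches $\kappa_z\ge\tau M_z/2$. Scale the prices to integers and bisect on the budget, keeping a failing lower end and a succeeding upper end. Every failing budget is below $c_z$, so this finds $P^z$.

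*The output serves $d$:* The plan $M_{\mathcal H}+Q$ serves $d^\circ$, so Lemma 2a) gives $\delta(M_{\mathcal H}+Q)\le64\lambda/\nu^3$. For each hub, (8) gives

$$\kappa_z(M_{\mathcal H}/\Lambda)\le2M_z/\Lambda=\tau M_z/8\le\kappa_z(P)/2 .$$

Apply Lemma 5b), then 5c) with $K=M_{\mathcal H}/\Lambda$ and $K'=P$, and then 5b) again:

$$\delta(P\vee Q)\le2\delta(P+Q)\le4\delta(M_{\mathcal H}/\Lambda+Q)\le256\Lambda\lambda/\nu^3=\nu\beta .$$

By Lemma 2b), $P\vee Q$ serves $D/\beta=d$.

*Cost of $P$:* By Lemma 3, there is an optimal plan $C^*\le M$ for $D$, and it satisfies $\kappa_z(C^*)\ge M_z/\mu$. Put

$$K=C^*/\lambda,\qquad \mathcal J=\{j:\ \kappa_j(M_{\mathcal H})\ge2\kappa_j(K)\}.$$

We claim that for every hub,

$$c_z\le f(C^*_{\mathcal R_z\cap\mathcal J})+\tfrac12f(C^*_{\mathcal R_z\setminus\mathcal J}). \tag{16}$$

For $\mathcal X\subseteq\mathcal R_z$, let $F(\mathcal X)=\kappa_z(C^*_{\mathcal X})/M_z$. Subadditivity and (14) give $F(\mathcal R_z)\ge1/\mu-\tau\ge\tau$. If $\mathcal R_z$ splits into two parts that both have $F\ge\tau$, the cheaper part proves (16).

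Otherwise, take a minimal $\mathcal X$ with $F(\mathcal X)\ge\tau$, and pick $j\in\mathcal X$. Both $\mathcal X\setminus\{j\}$ and $\mathcal R_z\setminus\mathcal X$ have $F<\tau$. Therefore

$$F(\mathcal R_z\setminus\{j\})<2\tau,\qquad F(\{j\})\ge\frac1\mu-3\tau\ge\frac1{2\mu}\ge\tau .$$

Thus $c_z\le f_j(C^*_j)$, and it suffices to show that $j\in\mathcal J$.

Let $R$ be the effective resistance between $z$ and $j$ for the conductances $\Delta y$. Since $\kappa_z(C^*_{\{j\}})=1/(R+1/C^*_j)$, we have $R\le2\mu/M_z$. Effective resistance is a metric and does not increase when conductances are added. Hence $|Z_{jj}(C)-Z_{zz}(C)|\le R$ for every plan $C\neq0$. In particular,

$$Z_{jj}(M_{\mathcal H})\le1/M_z+R\le3\mu/M_z .$$

Next, split $K$ into its parts on $\{j\}$, on $\mathcal R_z\setminus\{j\}$, and off $\mathcal R_z$. The constant test vector and (15) give $\kappa_z(K_{\{j\}})\le K_j\le8\Lambda M_z/\lambda\le\tau M_z$. The second part contributes at most $2\tau M_z$, and the third at most $\tau M_z$ by (14). So $\kappa_z(K)\le4\tau M_z$, and

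$$Z_{jj}(K)\ge8\mu/M_z-R\ge6\mu/M_z\ge2Z_{jj}(M_{\mathcal H}).$$

Thus $j\in\mathcal J$, which proves (16). Summing over the disjoint cells gives

$$f(P)\le f(C^*_{\mathcal J})+\tfrac12f(C^*_{\bar{\mathcal J}}). \tag{17}$$

*Cost of $Q$:* We exhibit a cheap plan for the instance of Step 4. Put $k=K_{\bar{\mathcal J}}$. Lemmas 5 and 2a) give

$$\delta(M_{\mathcal H}+k)\le2\delta(K)\le4\lambda/\nu .$$

Apply Lemma 4 to the plan $M_{\mathcal H}$, with this $k$, $w=C^*$, $\sigma=1$, and $\rho=1/4$. Then $\mathcal S\subseteq\bar{\mathcal J}$. By (5), (8), and $C^*\le M$, each bus is selected with probability at most $16(2\Lambda+1)/\lambda\le48\Lambda/\lambda$. Fix an outcome with

$$f(C^*_{\mathcal S})\le(48\Lambda/\lambda)\,f(C^*_{\bar{\mathcal J}}),$$

and let $C^\circ=M_{\mathcal H}+C^*_{\mathcal S}$. By (4),

$$k=A(M_{\mathcal H})h+I+k_{\mathcal S}\le A(C^\circ)h+2C^\circ ,$$

so $Z(C^\circ)k\le3$. For $u=Z(M_{\mathcal H}+k)D^t$, we have $D^t\le A(C^\circ)u+\|u\|_\infty k$. Hence $\delta(C^\circ)\le4\,\delta(M_{\mathcal H}+k)\le16\lambda/\nu$.

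By Lemma 2b), $C^\circ$ serves $2d^\circ$. Under the menus of Step 4 it costs $f(C^*_{\mathcal S})$. Theorem 1, with $\alpha=128/\nu^4$, and Markov's inequality show that with probability at least $1/2$,

$$f(Q)\le\frac{256}{\nu^4}\cdot\frac{48\Lambda}{\lambda}\,f(C^*_{\bar{\mathcal J}})\le\tfrac12f(C^*_{\bar{\mathcal J}}).$$

Together with (17), this gives $f(P\vee Q)\le f(P)+f(Q)\le f(C^*)$. Theorem 2 follows. ∎

*Proof of Corollary 1:* Total load cannot exceed total capacity, and Lemma 2b) bounds $\ell^*$ from below. Hence $|\log\ell^*|$ is polynomially bounded. Run Algorithm 2 on $2^id/\beta$ for every integer $i$ in this range. Discard the runs that exceed the budget or meet an infeasible subproblem, and keep the remaining run with the largest $i$.

The proof that the output serves its loads did not use $C^*$, so it applies to every completed run. The run with $2^i\le\ell^*<2^{i+1}$ remains with probability at least $1/2$. ∎

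### G. Proof of Theorem 3

Let $r=\lfloor1/(3\epsilon)\rfloor\ge3$. Minimum vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within any constant smaller than $r-1$ [19]. Note that $1/(3\epsilon)-2<r-1$.

Given such a hypergraph with $m$ hyperedges, put $Y=3m/\epsilon$ and build the following buses.

- A root has no load and a free option.
- Each vertex has a line of conductance $Y$ to the root, load $D_j=\nu\Delta Y$, and an option of price 1.
- Each hyperedge has unit lines to its $r$ vertices, load $D_i=\nu\Delta$, and no generator.

These options have a rating that exceeds the total conductance plus the total load. Put $d=D/(1+\epsilon)$.

Given a vertex cover, set $V=1$ on the cover and the root, and $V=\nu$ elsewhere. A vertex outside the cover has $p_j=-\nu\Delta Y$, and a hyperedge has $p_i\le-\nu\Delta$. By Lemma 1a), $\mathrm{OPT}(D)$ is at most the size of the cover.

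Conversely, let a plan serve $d$ with voltages $1-u$, where $0\le u\le\Delta$. At a bus without generation, $(Lu)_j=d_j/(1-u_j)$. If this bus is a vertex, then $(Lu)_j\le(Y+m)u_j$. Write $u_j=\Delta(1-\zeta_j)$ with $\zeta_j\in[0,1]$. Since $\Delta/\nu\le1/3$,

$$\frac{1-\epsilon/3}{1+\epsilon}\le\frac{u_j(1-u_j)}{\nu\Delta}=(1-\zeta_j)\Big(1+\frac{\Delta}{\nu}\zeta_j\Big)\le1-\frac23\zeta_j .$$

Hence $\zeta_j\le2\epsilon/(1+\epsilon)$. If no vertex of some hyperedge $i$ had a generator, then

$$\frac{\nu\Delta}{1+\epsilon}\le(Lu)_i\le\Delta\sum_{j\sim i}\zeta_j\le\frac{2r\epsilon\Delta}{1+\epsilon}\le\frac23\cdot\frac{\Delta}{1+\epsilon},$$

which contradicts $\nu\ge3/4$. So the vertices with generators form a cover, whose size is at most the cost of the plan. A plan as in the theorem would thus approximate the minimum cover within $1/(3\epsilon)-2$. ∎

### H. Proof of Theorem 4

Let $\alpha'=3200/(\nu^4\epsilon^3)$ and $D=(1+\epsilon)d$. Carry out Steps 1 and 2 of Algorithm 1 with $\phi_j+\alpha'f_j$ in place of $f_j$. Since $g^*\le M$, the value of the relaxation is at most $\phi(g^*)+\alpha'f(g^*)$.

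Define $\eta$, $\theta$, and $V'$ as in Appendix E, but with $\epsilon/3$ in place of $\epsilon$ in $\eta$. Then $1/\eta\le4/(\nu\epsilon)$. Run Select with

$$\sigma=\eta,\quad\rho=\frac\epsilon5,\quad k=\frac{C-a}{V'},\quad w_j=\min\Big\{\frac{b_j-C_j}\eta,\ \frac\rho{Z_{jj}}\Big\}.$$

Put $\hat g=a+V'(k_{\mathcal S}+I)$, so that $a\le\hat g\le a_{\bar{\mathcal S}}+b_{\mathcal S}$. Let $\gamma=1+\epsilon/2$. Inequality (13), and (12) with $\epsilon/3$, give

$$p(V'')\le\hat g-\frac{D}{1+\epsilon/3}\le\hat g-\gamma d .$$

Lemma 1b) with $\theta=1/\gamma$, followed by Lemma 1a), yields a feasible dispatch $g\le\hat g/\gamma$ for $d$.

Since $(1+\rho)/(1-\rho)\le\gamma$, inequality (6) gives $\mathbb E(\hat g_j-a_j)\le\gamma x_j(b_j-a_j)$. Bounding $\phi_j$ by its chord on $[a_j,b_j]$, we obtain

$$\mathbb E\phi_j(g_j)\le\mathbb E\phi_j(\hat g_j)/\gamma\le(1-x_j)\phi_j(a_j)+x_j\phi_j(b_j).$$

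For $x_j\le1/2$, inequality (5) and Lemma 3b) give

$$\Pr(j\in\mathcal S)\le\frac{4x_j}{\rho\nu\eta}\Big(\frac6{\nu^2\rho}+2\eta\Big)\le\frac{32x_j}{\rho^2\nu^3\eta}\le\alpha'x_j .$$

For $x_j>1/2$ the bound $\alpha'x_j$ is trivial. As in Appendix E, $\mathbb Ef_j(g_j)\le\alpha'[(1-x_j)f_j(a_j)+x_jf_j(b_j)]$. Adding the two estimates bounds $\mathbb E[\phi(g)+f(g)]$ by the value of the relaxation. ∎

### I. Proof of Theorem 5

Fix a scenario and omit $t$.

a) One has $\operatorname{Re}(V_i\overline{(LV)_i})\ge p_i(|V|)$. So (9) implies $p(|V|)+(\cos\omega)|s|\le C$, and Lemma 1a) applies.

b) We use a fixed-point argument, as is common for AC solvability [20]. Let $U$ and $g$ be the DC voltages and dispatch for the loads $|s|/\nu$. Put $u=\nu(1-U)$, $I=\nu g/U$, and $y_i=\sum_{j\sim i}y_{ij}$. Then $0\le u\le1/4$, $1-u\ge U$, and $0\le I\le C$. The DC equations read

$$N_i:=\frac{|s_i|}{U_i}+\sum_{j\sim i}y_{ij}u_j=y_iu_i+I_i .$$

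Let $\Xi$ be the compact convex set of $\xi\in\mathbb C^n$ such that $|\xi_i|\le u_i$ and $\xi_i$ lies in the closed sector $|\arg|\le5\pi/12$. For $\xi\in\Xi$, define

$$V=1-\xi,\qquad \iota=\overline{e^{-\mathrm i\vartheta}s/V},\qquad \Theta_i=\iota_i+\sum_{j\sim i}y_{ij}\xi_j .$$

We have $|V|\ge U\ge\nu$. Also $|V|\le1$, because $|\xi_i|\le1/4\le2\cos(5\pi/12)$. Since $|\arg V_i|\le\arcsin(1/4)<\pi/12$, both $\iota_i$ and $\Theta_i$ lie in the sector. Moreover $|\Theta_i|\le N_i$.

Consider the map with components $u_i\Theta_i/N_i$, read as 0 when $N_i=0$. It is continuous and sends $\Xi$ into itself, so it has a fixed point by Brouwer's theorem. At that point,

$$(LV+\iota)_i=\Theta_i-y_i\xi_i=\Theta_iI_i/N_i ,$$

again read as 0 when $N_i=0$. Hence

$$\big|e^{\mathrm i\vartheta}V\,\overline{LV}+s\big|=|V|\,|LV+\iota|\le I\le C,$$

which is (9). ∎
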